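# Coalitions on the Fly with Farsighted Players

Claude

*Autonomous unpublished manuscript*

## Abstract

Players arrive one at a time, each founding or joining a coalition, and an online policy shares the value of every coalition. For monotone games with values between $\mathsf{min}$ and $\mathsf{max}$, Zhang, Saha, Sun and Yokoo showed that with greedy players no irrevocable policy has a competitive ratio above $3/R$, where $R=\mathsf{max}/\mathsf{min}\ge3$. We ask whether a policy that cannot see the future does better when the players can. Our players know the game and the arrival order, play by backward induction, and break ties toward the youngest coalition.

We give an irrevocable, non-anticipative policy with ratio at least $1/\sqrt R$. If the policy may read founding times, the tie-breaking assumption can be dropped. A non-irrevocable policy achieves $2/\sqrt R-1/R$. Both leading constants are optimal among anonymous non-anticipative policies that are *anchored*: the founder keeps her stand-alone value, and only players who contribute jointly with her can earn more than theirs. In this class, irrevocability asymptotically costs a factor of exactly two. For anonymous, irrevocable, non-anticipative policies, the order $1/\sqrt R$ is optimal under a null-player axiom alone.

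## 1 Introduction

A rule for sharing value also determines which coalitions form. Zhang et al. [1] study this effect when players arrive sequentially and each chooses a coalition once. Their players are greedy, and their policies are online. They prove an upper bound of $3/R$ on the competitive ratio of irrevocable policies and attain it for $R\ge6$. The same bound holds for non-anticipative policies that may redistribute, once the number of players is large.

In that model neither side looks ahead. Yet participants often know more than the authority that writes the rules. Firms entering a regional programme may know which partners will follow, while the programme can pay only for results already produced. Such a firm may join a project that is worth nothing yet. This suggests the following question: *How much welfare can a policy that sees only the past obtain from players who see the future?*

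Foresight alone does not help much. The policies AMC and AMC-$h$ of [1] have ratio at most $4/R$ with farsighted players (Section 4.1). Foresight also creates a new obstacle, since a player may decline a valuable coalition for fear that a later partner will be lured away.

**Contributions.** All results assume the farsighted players of Section 3.2.

- We give an irrevocable, non-anticipative policy with ratio at least $1/\sqrt R$. It pays joiners a fixed wage once their coalition clears a hurdle. For $R\ge9$, the same policy attains the optimal ratio $3/R$ if the players turn out to be greedy (Section 4.2).
- We prove a matching upper bound for anonymous anchored policies. The main step shows that an irrevocable policy in this class has ratio $O(\log R/R)$ if it pays joiners more in small teams than in large ones (Section 4.1).
- We show that redistribution doubles the optimal ratio in this class, asymptotically (Section 5).

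| Policies | Greedy UB [1] | Farsighted LB | Farsighted UB |
|---|---|---|---|
| Irr + Na | $\frac3R$ | $\frac1{\sqrt R}$ [Thm 3] | $\frac{2\sqrt2}{\sqrt R}+\frac4R$ (null-player) [Thm 1] |
| | | | $\frac1{\sqrt R}+O\big(\frac{\log R}R\big)$ (anchored) [Thm 2] |
| Na | $\frac3R$ | $\frac2{\sqrt R}-\frac1R$ [Thm 6] | $\frac2{\sqrt R}+\frac1R$ (anchored) [Thm 5] |

*Table 1: Upper bounds (UB) and lower bounds (LB) for irrevocable (Irr) and non-anticipative (Na) policies, with $R\ge3$ and unboundedly many players. The last column concerns anonymous policies with the stated property. The policies giving the lower bounds have all these properties.*

**Outline.** Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat irrevocable and non-irrevocable policies. Section 6 lists open problems.

## 2 Related Work

### 2.1 Online Cooperative Games and Coalition Formation

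Ge et al. [2] and Aziz et al. [3] study online sharing within one growing coalition. In online hedonic games, an algorithm assigns the arriving players to coalitions [4, 5]. The closest work is [1], from which we take the model and the idea of withholding payment below a threshold. We change only the players' behavior. We know of no earlier competitive ratio in this model for players who look ahead.

### 2.2 Sequential Coalition Formation

Bloch [6] studies subgame perfect coalition formation with a fixed division of payoffs. Heitzig [7] studies how the sharing rule affects a farsighted process. In those models, members must consent to a coalition. Here each player moves once and entry is free, so an outsider can take over a half-built coalition.

The welfare of subgame perfect outcomes is measured by the sequential price of anarchy of Paes Leme et al. [8]. De Jong and Uetz [9] bound it for set packing games in which players choose items.

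### 2.3 Stable Coalitions and Greedy Packing

When players rank coalitions alike, repeatedly removing a top coalition gives a core-stable structure [10, 11]. Chau et al. [12] bound the inefficiency of stable structures under several sharing rules, including the equal split of surplus that we adapt in Section 5. Our Lemma 2 is a version of the top-coalition argument for sequential play with free entry. Square-root trade-offs of the kind used in our welfare estimates are familiar from greedy set packing [13].

## 3 Model

We number the players $N=\{1,\dots,n\}$ by arrival time and write $[t]=\{1,\dots,t\}$. The characteristic function $v$ is monotone. After scaling, $1\le v(S)\le R$ for nonempty $S$, and $v(\emptyset)=0$. The designer knows $R>1$.

Write $w_i=v(\{i\})$ for the *stand-alone value* of $i$, and $w(S)=\sum_{i\in S}w_i$. The earliest member $f(S)$ of a set is its *founder*, and the other members are *joiners*. A *prefix* of $S$ consists of its earliest members.

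A *history* is a partition $C$ of some $[t]$. At this history, player $i=t+1$ founds a coalition or joins one. We name her move by the founder $a$ of the coalition she enters, so $a=i$ means founding. The resulting history is $C+a$. The welfare of a final history is $\mathsf{SW}(C)=\sum_{S\in C}v(S)$.

### 3.1 Basic Attributes of a Distribution Policy

A *policy* $\varphi$ assigns nonnegative shares $\varphi_i(S)$, summing to $v(S)$, to the members of each coalition $S$.

**Definition 1** ([1]). A policy is *irrevocable* (Irr) if no share decreases when a player joins. It is *non-anticipative* (Na) if $\varphi(S)$ depends only on the members of $S$, their relative order, and the values of subsets of $S$.

### 3.2 Farsighted Players and Competitive Ratio

**Assumption 1.** The players know $v$, the arrival order and the policy, and they observe all earlier moves. Each maximizes her final share. Among equally good moves, she takes the one with the largest $a$.

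Thus ties go to the youngest coalition, and a new coalition is the youngest of all. Backward induction gives a unique subgame perfect equilibrium with this tie rule. The *competitive ratio* $\alpha(\varphi)$ is the infimum, over all games and orders, of equilibrium welfare divided by the maximum welfare of a partition.

### 3.3 Other Properties

**Definition 2.** A non-anticipative policy is *anonymous* if it ignores the players' identities. It has the *null-player property* if $\varphi_i(S)\le w_i$ for every joiner $i$ who adds nothing to any nonempty subset of $S\setminus\{i\}$.

Call a set $T$ *lean* if $v(T\setminus\{j\})<v(T)$ for all $j\in T$.

**Definition 3.** A policy is *anchored* if the founder of every coalition $S$ receives at least her stand-alone value, and a joiner $i$ receives more than $w_i$ only if some lean subset of $S$ contains both $i$ and $f(S)$.

An anchored policy treats a coalition as its founder's project and rewards only contributors to that project. It has the null-player property.

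Following [1], an outcome is *temporally Nash stable* if no player would receive more by being alone, or by being added to another final coalition that was founded before she arrived.

### 3.4 Summary of Our Results

Table 1 lists our bounds. They rest on two lemmas.

**Lemma 1.** *Let $\varphi$ be irrevocable or anchored. At any history, a player $i$ whose equilibrium move is to join a coalition ends with more than $w_i$.*

*Proof.* Founding guarantees $w_i$ and wins ties. ∎

Let $\mathcal T$ be a family of sets with at least two players each, totally ordered by $\succ$. A set $T\in\mathcal T$ is *open* at a partition of $[t]$ if $T\cap[t]$ is empty or lies in a coalition founded by $f(T)$. It is *strictly open* if, in addition, that coalition contains no outsider who arrived before the last member of $T$.

Fix one of these two notions. Scan the open sets at $C$ from highest to lowest, and select each set that is disjoint from those already selected. Let $G(C)$ be the selection. We say that $T$ precedes $T'$ *lexicographically* if the earliest player in $T\triangle T'$ belongs to $T$.

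**Lemma 2.** *If the strict notion is used, assume that $T\succ T'$ whenever $f(T)=f(T')$ and $T$ precedes $T'$ lexicographically. Suppose that numbers $\psi_i(T)$ satisfy the following conditions.*

*(a) At every final history $C$, a joiner $i$ receives $\psi_i(T)>w_i$ if $i\in T\in G(C)$, and at most $w_i$ if she is in no selected set. If $T\in G(C)$ is a whole coalition, its founder $i$ receives $\psi_i(T)\ge w_i$.*

*(b) If $T\succ T'$, $f(T)\ne f(T')$ and $i\in T\cap T'$, then either $\psi_i(T)>\psi_i(T')$, or these numbers are equal and $f(T)>f(T')$.*

*Then at every history $C$, the mover $i$ chooses $f(T)$ if $i\in T\in G(C)$, and she founds if there is no such $T$. Her move leaves $G$ unchanged. Hence the outcome consists of the sets in $G(\emptyset)$ and singletons.*

*Proof.* No move opens a set. A move $a$ by player $i$ closes an open set $U$ in exactly two cases:

1. $i\in U$ and $f(U)\ne a$;
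2. under the strict notion only, $i\notin U$, $f(U)=a$, and $U$ has a member later than $i$.

Selected sets are disjoint, so the move prescribed by the lemma closes none of them. It therefore leaves $G$ unchanged.

Suppose some move $a$ gives $i\in T\in G(C+a)$ with $T\notin G(C)$. Then $f(T)=a$. Let $U$ be the highest set in exactly one of $G(C)$ and $G(C+a)$. The scans agree above $U$, so they differ at $U$ only because the move closed it. Thus $U\in G(C)$ and $U\succ T$. In case 2, $U$ and $T$ would have the same founder and the same members before $i$, and $i\in T\setminus U$ would give $T\succ U$. Hence case 1 holds, so $i\in U$ and $f(U)\neq f(T)$.

Now assume the lemma for all later movers. After move $a$, the final selection is $G(C+a)$. If $i\in T\in G(C+a)$, she receives $\psi_i(T)$; when $a=i$, this is because exactly the other members of $T$ join her. Otherwise she receives at most $w_i$, and exactly $w_i$ when $a=i$, since nobody joins her.

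If $i$ is in no set of $G(C)$, we have shown that no move puts her in a selected set, so she founds. If $i\in U\in G(C)$, the move $f(U)$ yields $\psi_i(U)$. Any other move either yields $\psi_i(T)$ for some $T\prec U$ with a different founder, or yields at most $w_i$. By (b), (a) and the tie rule, she chooses $f(U)$. ∎

The proof also applies to the continuation of a fixed history, with (a) and (b) required only for players yet to move. It remains valid if some joining moves are forbidden, provided every member of an open set $T$ may still choose $f(T)$.

## 4 Irrevocable Policies

### 4.1 Upper Bounds

An *edge game* is given by a family of *edges*, which are sets of at least two players, none containing another. A nonempty set is worth $R$ if it contains an edge, and $1$ otherwise. Under an irrevocable policy, a coalition worth $R$ is frozen: newcomers receive $0$ and no share changes.

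Fix an anonymous Na policy. Let $x^k_p$ be the share of the $p$-th member of a coalition that is exactly an edge of size $k$. Call $k$ *viable* if $x^k_p>1$ for all $p\ge2$.

**Lemma 3.** *If an anonymous Na policy is irrevocable or anchored and $k$ is not viable, then $\alpha\le k/R$.*

*Proof.* Take $k$ players forming one edge. By Lemma 1 the grand coalition does not form, so welfare is at most $k$. ∎

Both AMC and AMC-$h$ have $x^4_2=0$, which gives the bound $4/R$ mentioned in the introduction.

A *sunflower* has a central edge $E=\{e_1,\dots,e_k\}$ and disjoint edges $O_r$, called *petals*, indexed by a nonempty set $J\subseteq\{2,\dots,k\}$. Each petal has size $s$, meets $E$ only in $e_r$, and has $e_r$ in position $p\ge2$. The members of $E$ arrive consecutively in index order. The optimum is at least $|J|R$.

**Theorem 1.** *Every anonymous Irr and Na policy with the null-player property has $\alpha\le 2\sqrt2/\sqrt R+4/R$.*

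*Proof.* Let $k=\lceil\sqrt{2R}\rceil+3$. By Lemma 3 we may assume that $k$ is viable. Put $x=x^k$. Let $x'$ list the shares of the members of a $k$-edge when their coalition also has an earlier founder who lies in no edge inside it. If some entry of $x'$ is at most $1$, such a coalition never forms on the equilibrium path, and we reset $x'=x$.

Choose $p\in\{3,\dots,k-1\}$ minimizing $\max\{x_p,x'_p\}$, and call the minimum $\mu$. For some $x^*\in\{x,x'\}$, the set
$$J=\{r: 3\le r\le k-1,\ x^*_r\ge\mu\}$$
has at least $(k-3)/2$ elements. Take the sunflower with these $p$ and $J$ and with $s=k$. If $x^*\ne x$, insert just before $e_1$ a player $o$ who belongs to no edge.

The edges have distinct last members, so a coalition contains exactly one edge when it first reaches value $R$. Its shares then freeze. By the null-player property, *all joiners of a coalition who end with more than $1$ belong to that one edge.* In particular, $o$ founds.

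Consider the equilibrium history just before $e_1$ moves. Suppose the $p-1\ge2$ early members of $O_r$ are in one coalition. One of them is a joiner, so by Lemma 1 all joiners of that coalition belong to $O_r$. The coalition thus consists of those early members and possibly a founder from outside. An outside founder is possible only if $x'$ was not reset.

Suppose now that $e_1$ founds if $x^*=x$, and joins $o$ otherwise. We show by backward induction on $r\ge2$ that if $e_2,\dots,e_{r-1}$ have followed her, then $e_r$ follows too.

- Following completes $E$ and yields $x^*_r>1$.
- Founding yields $1$, since every edge has a member in an earlier coalition.
- Joining another coalition yields more than $1$ only if $r\in J$ and $O_r$ is completed there. All later joiners then belong to $O_r$, so $e_r$ receives at most $\mu\le x^*_r$. That coalition is also older.

This proves the claim.

If $E$ were not together in the outcome, then $e_1$ would have founded and received $1$. For $x^*=x$ this contradicts the claim. For $x^*\neq x$, she could have obtained $x'_1>1$ by joining $o$. Hence $E$ is together. As $E$ meets every edge, only one coalition is worth $R$, and
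$$\alpha\le\frac{R+|J|k}{|J|R}\le\frac2{k-3}+\frac kR\le\frac{2\sqrt2}{\sqrt R}+\frac4R. \qquad∎$$

We next find the exact constant for anchored policies. In an edge game, the lean sets with at least two members are the edges. So under an anchored policy, a joiner receives more than $1$ only if her coalition contains an edge through her and its founder. By Lemma 1, a player who is first in no edge receives exactly $1$ by founding.

**Lemma 4.** *Let $\varphi$ be anonymous, Na and anchored, and let all edges have viable sizes. Let $\mathcal T$ be the edges open at a history $C$. If $\varphi$ is irrevocable, omit those whose founder's coalition is already worth $R$.*

*Suppose the edges in $\mathcal T$ have distinct founders, and the coalition of each such founder, if she has arrived, lies inside her edge. Let $\psi_i(T)=x^{|T|}_p$ when $i$ is $p$-th in $T$, and let $\succ$ satisfy (b) for the players yet to move. Then the edges of $\mathcal T$ that are completed in equilibrium play from $C$ are exactly those in $G(C)$, and each ends as a whole coalition.*

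*Proof.* By Lemma 1 and anchoring, the only joining moves chosen at any history after $C$ take a member of some $T\in\mathcal T$ into the coalition founded by $f(T)$. Forbidding all other joining moves therefore does not change equilibrium play. In the remaining game, the coalition founded by $f(T)$ stays inside $T$, so (a) holds. Apply Lemma 2. ∎

**Lemma 5.** *Let $\varphi$ be anonymous, Na and anchored, let $k$ and $s$ be viable, and let $2\le p\le s$. If $x^k_r\ge x^s_p$ for all $r$ in a nonempty set $J\subseteq\{2,\dots,k\}$, then $\alpha\le 1/|J|+(s-1)/R$.*

*Proof.* In the corresponding sunflower, rank $E$ first. Its founder is the latest, so (b) holds. By Lemma 4 only $E$ forms, and welfare is at most $R+|J|(s-1)$. ∎

A policy could try to escape Lemma 5 by paying more in small edges than in large ones. We show that an irrevocable policy cannot afford this. Such a preference lets a few players locate and break any one coalition that has started to assemble. Nobody wants to be in the broken coalition, so none starts.

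**Lemma 6.** *Let $\varphi$ be anonymous, Irr, Na and anchored. Put $\ell=\lceil\log_2R\rceil$ and $s=\ell+4$. If $s$ and $k$ are viable and $x^k_p<x^s_s$ for some $3\le p\le k$, then $\alpha\le(3s+7)/R$.*

*Proof.* Let $j$ range over $\{0,1\}^\ell$, and put $m=2^\ell$. We use the following edges of size $s$. Every $*$ is a new player who belongs to no other edge.

| Edge | 1 | 2 | 3 | $4,\dots,\ell+3$ | $s$ |
|---|---|---|---|---|---|
| $O_j$ | $a_j$ | $b_j$ | $*$ | $*,\dots,*$ | $z_j$ |
| $Q_j$ | $b_j$ | $*$ | $*$ | $e_{1,j_1},\dots,e_{\ell,j_\ell}$ | $d$ |
| $L_j$ | $c_j$ | $q$ | $u'$ | $e_{1,1-j_1},\dots,e_{\ell,1-j_\ell}$ | $z_j$ |
| $K$ | $g_1$ | $u$ | $u'$ | $*,\dots,*$ | $*$ |
| $Z$ | $g_2$ | $u$ | $*$ | $*,\dots,*$ | $*$ |

Note that $Q_i$ and $L_j$ are disjoint exactly when $i=j$. There are also two edges of size $k$:
$$H=(g_2,y,*,\dots,*),\qquad D=(g_3,y,*,\dots,d,\dots,*),$$
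where $d$ is in position $p$ of $D$.

All $a_j$ arrive first, then all $b_j$, and then all $c_j$. Next come $g_1,g_2,g_3,q,y$, followed by the rest of $H$. The remaining players of the table then arrive column by column. The private members of $D$ are inserted among them so that $d$ is $p$-th in $D$.

By Lemma 1, the players $a_j$, $c_j$, $g_1$, $g_2$ and $g_3$ found, and each $b_j$ either founds or joins $a_j$. Let $A$ be the set of indices $j$ for which $b_j$ joins $a_j$ on the equilibrium path. We claim that $A=\emptyset$.

Rank the edges of the table by founder, later founders first, and put $D$ last:
$$Z\succ K\succ\text{the }L_j\succ\text{the }Q_j\succ\text{the }O_j\succ D.$$
Condition (b) holds for every player after $y$. Indeed, each has the same position in all her edges in the table, and $d$ prefers every $Q_j$ to $D$ because $x^s_s>x^k_p$.

Suppose $q$ joins some $c_j$. At that point $O_i$ is open exactly when $i\in A$, and $Q_i$ is open exactly when $i\notin A$. Player $y$ can receive more than $1$ only by joining $g_2$ or $g_3$.

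- **She joins $g_2$.** The remaining members of $H$ arrive next and receive at most $1$ from any other move. By backward induction they complete $H$, and $y$ receives $x^k_2>1$. The coalition is now frozen, so $Z$ is omitted in Lemma 4. Then $K$ ranks highest and takes $u'$. Hence $L_j$ fails and $q$ receives at most $1$.
- **She joins $g_3$.** Now $H$ is closed and Lemma 4 applies. The scan selects $Z$, rejects $K$, and selects $L_j$. This excludes $O_j$ and every $Q_i$ with $i\ne j$. It selects $Q_j$ exactly when $j\notin A$, so it selects $D$ exactly when $j\in A$. Thus $y$ receives $x^k_2$ if $j\in A$, and at most $1$ otherwise.

Since $g_3$ is later than $g_2$, player $y$ joins $g_3$ exactly when $j\in A$. So joining $c_j$ gives $q$ the share $x^s_2>1$ if $j\in A$. Every other move gives her at most $1$.

If $A\ne\emptyset$, then $q$ therefore joins some $c_j$ with $j\in A$. The edge $L_j$ takes $z_j$, the edge $O_j$ fails, and the joiner $b_j$ receives at most $1$. This contradicts Lemma 1.

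Hence no $O_j$ is completed. Every other edge contains $d$, $u'$ or $g_2$, so at most three coalitions are worth $R$. Viability gives $s,k\le R\le m$, so there are at most $3sm+2s+2k\le(3s+4)m$ players. The $O_j$ are disjoint, and thus
$$\alpha\le\frac{3R+(3s+4)m}{mR}\le\frac{3s+7}R.\qquad∎$$

In particular, a policy in this class that splits the value of every edge equally has ratio $O(\log R/R)$. To see this, take $k=s+1$ in Lemmas 3 and 6.

**Theorem 2.** *Every anonymous, anchored, Irr and Na policy has*
$$\alpha\le\frac1{\sqrt R}+\frac{3\lceil\log_2R\rceil+19}{R}.$$

*Proof.* Let $s=\lceil\log_2R\rceil+4$ and $k=\lceil\sqrt R\rceil+2$. If either size is not viable, apply Lemma 3. If $x^k_p<x^s_s$ for some $p\ge3$, apply Lemma 6. Otherwise Lemma 5, with petal position $s$ and $J=\{3,\dots,k\}$, gives $\alpha\le1/\sqrt R+(s-1)/R$. ∎

### 4.2 Wages beyond a Hurdle

Lemma 6 suggests paying a joiner the same amount in every successful coalition. Put $\lambda=\sqrt R$ and $\varepsilon=1/\lambda$. A nonempty set $T$ is *rich* if $v(T)\ge\lambda w(T)$. A *team* is an inclusion-minimal rich set. No singleton is rich, and at most one prefix of a coalition is a team.

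**Definition 4** (Wages beyond a Hurdle, WH). Every marginal contribution goes to the founder, with one exception. When an arrival makes the coalition a team, each joiner $i$ is paid $w_i+\varepsilon$ out of that contribution, and the founder receives the rest.

**Proposition 1.** *WH is anonymous, Irr, Na and anchored. The founder $i$ of a team receives more than $w_i+\varepsilon$.*

*Proof.* Let $T$ be a team and $j\in T$. Since $T\setminus\{j\}$ is not rich,
$$v(T)-v(T\setminus\{j\})>\lambda w_j\ge\lambda.$$
Moreover $|T|\le w(T)\le R/\lambda=\lambda$. The wages therefore total at most
$$w(T)-1+\varepsilon(|T|-1)\le\lambda-\varepsilon.$$
So the last contribution covers them and leaves more than $\varepsilon$ for the founder. The first inequality also shows that teams are lean, so WH is anchored. Anonymity and non-anticipation follow from the definition. ∎

**Theorem 3.** *WH has competitive ratio at least $1/\sqrt R$.*

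*Proof.* Rank the teams by founder, later founders first, and lexicographically for the same founder. Let $\psi_i(T)$ be the share of $i$ in the coalition $T$. Use the strict notion in Lemma 2.

At a final history, the strictly open teams are the teams that are prefixes of coalitions. They are disjoint and are exactly the teams that were paid, so (a) holds. If $i\in T\cap T'$ and $f(T)>f(T')$, then $i$ is a joiner of $T'$. Hence $\psi_i(T')=w_i+\varepsilon\le\psi_i(T)$, which gives (b). The outcome therefore consists of singletons and a maximal family of disjoint teams.

Put $\theta_i=\lambda w_i$ for members of these teams, and $\theta_i=w_i$ for all other players. Then $\mathsf{SW}\ge\sum_i\theta_i$. Consider a coalition $O$ of an optimal partition.

- If $O$ is not rich, then $\sum_{i\in O}\theta_i\ge w(O)>v(O)/\lambda$.
- If $O$ is rich, it contains a team, which meets a formed team. Then $\sum_{i\in O}\theta_i\ge\lambda=R/\lambda\ge v(O)/\lambda$.

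Summing over $O$ proves the theorem. ∎

Under WH, a joiner may hold less than her stand-alone value while she waits. This is unavoidable above the ratio $3/R$, because otherwise the first two members of a three-player edge could never be together (compare [1, Theorem 7]). At the end, nobody regrets her move.

**Proposition 2.** *The equilibrium outcome of WH is temporally Nash stable. If the players are instead greedy and $R\ge9$, then WH has ratio at least $3/R$.*

*Proof.* Every player $i$ receives at least $w_i$. Members of formed teams receive at least $w_i+\varepsilon$, the most that a joiner can get. So suppose $i$ is alone and would be paid in $S\cup\{i\}$, where $S$ is a final coalition founded before she arrived. Then some team $T\ni i$ is a prefix of $S\cup\{i\}$. Since $T$ was not selected, it meets a higher selected team, which must be $S$. But $T$ precedes $S$ lexicographically, a contradiction.

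Greedy players maximize their share on arrival, so they join only when this completes a team. They therefore form singletons and a maximal family of disjoint two-player teams. Define $\theta$ as above. An optimal coalition $O$ with $|O|\le2$ again has $\sum_{i\in O}\theta_i\ge v(O)/\sqrt R\ge3v(O)/R$. A larger one has $\sum_{i\in O}\theta_i\ge3\ge3v(O)/R$. ∎

### 4.3 Removing the Tie Rule

Theorem 3 does depend on how ties are broken.

**Example 1.** Let $R\ge9$. Take the edges $\{a_j,b_j,z_j\}$ and $\{c_j,q,z_j\}$ for $j=1,\dots,m$. The groups arrive in the order $a,b,c,q,z$. Suppose $z_j$ breaks ties in favor of $c_j$. Suppose also that $q$, who is indifferent among the $c_j$, picks one for which $b_j$ has joined $a_j$ whenever possible. If any $b_j$ joins, one of those who joined goes unpaid, so none does. Welfare is at most $R+4m$, against an optimum of at least $mR$.

One more piece of past information removes this dependence.

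**Theorem 4.** *Suppose the policy may read the time $t$ at which a coalition was founded. Replace the bonus $\varepsilon$ in WH by $\varepsilon t/(t+1)$. This policy is irrevocable and uses no future information. Without any tie rule, the game has a unique subgame perfect equilibrium, whose welfare is at least $1/\sqrt R$ times the optimum.*

*Proof.* The wages are smaller, so the estimates of Proposition 1 still hold. In the proof of Theorem 3, condition (b) now holds with $\psi_i(T)>\psi_i(T')$. Every member of a team receives more than her stand-alone value, and an unpaid joiner receives $0$. So the move prescribed by Lemma 2 is strictly best at every history, and the outcome is the same as before. ∎

## 5 Non-irrevocable Policies

The proof of Lemma 6 uses the fact that once $H$ is completed, nothing is left with which to pay the members of $Z$. Redistribution removes this obstacle. We first bound what it can gain.

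**Theorem 5.** *Every anonymous, anchored Na policy has $\alpha\le2/\sqrt R+1/R$.*

*Proof.* Let $k=\lceil\sqrt R\rceil+1$. If $k$ is not viable, apply Lemma 3. Otherwise choose $p\ge2$ minimizing $x^k_p$. Lemma 5, with $s=k$ and $J=\{2,\dots,k\}$, gives
$$\alpha\le\frac1{k-1}+\frac{k-1}R\le\frac2{\sqrt R}+\frac1R.\qquad∎$$

Let $\sigma(T)=(v(T)-w(T))/|T|$ be the surplus per member. A *candidate* is a lean set with $\sigma(T)>0$. Rank candidates by larger $\sigma$, then by later founder, and then lexicographically.

**Definition 5** (Best-Candidate Split, BCS). In a coalition $S$, let $T$ be the highest candidate with $f(S)\in T\subseteq S$. Each joiner $i\in T$ receives $w_i+\sigma(T)$, the other joiners receive $0$, and the founder receives the rest. If there is no such candidate, the founder receives $v(S)$.

By monotonicity, the founder receives at least her stand-alone value. BCS is thus anonymous, Na and anchored.

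**Theorem 6.** *BCS has competitive ratio at least $2/\sqrt R-1/R$.*

*Proof.* Apply Lemma 2 to the candidates, with the non-strict notion and $\psi_i(T)=w_i+\sigma(T)$. At a final history, the open candidates are those that lie inside a coalition and contain its founder. The scan selects the highest one in each coalition, so (a) holds. The ranking gives (b). Hence the outcome consists of $G(\emptyset)$ and singletons, and every player $i$ receives at least $w_i$.

Let $O$ be a coalition of an optimal partition, and put $k=|O|$. If $v(O)\le w(O)$, its members receive at least $v(O)$ in total, which suffices because $2/\sqrt R-1/R\le1$.

Otherwise $O$ is a candidate. It is lean because splitting off a member who adds nothing would increase welfare. So $O$ is selected or meets a higher selected candidate, and some $i\in O$ receives at least $w_i+\sigma(O)$. The members of $O$ therefore receive at least
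$$w(O)+\sigma(O)\ \ge\ \frac{v(O)}k+k-1\ \ge\ v(O)\Big(\frac1k+\frac{k-1}R\Big)\ \ge\ v(O)\Big(\frac2{\sqrt R}-\frac1R\Big).$$
Summing over $O$ completes the proof. ∎

BCS splits the value of an edge equally. The same shares that force ratio $O(\log R/R)$ under irrevocability are thus asymptotically optimal in the anonymous anchored class without it.

## 6 Conclusions and Future Directions

A policy that cannot see the future can profit from players who can. With the farsighted players of Assumption 1, the best ratio among anonymous, anchored, non-anticipative policies is $(1+o(1))/\sqrt R$ with irrevocable payments and $(2+o(1))/\sqrt R$ with redistribution. With greedy players, the best ratio is $3/R$ in both cases for large $R$.

Our upper bounds do not cover all non-anticipative policies. A policy that rewards null players could use their presence as a signal about the rest of the game, and we do not know whether this can beat the order $1/\sqrt R$. We also do not know whether an irrevocable policy can reach this order in every subgame perfect equilibrium without reading founding times. Finally, WH performs well when all players are greedy and when all are farsighted. Mixed populations remain open.

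## References

[1] Y. Zhang, I. Saha, Z. Sun and M. Yokoo. Coalitions on the fly in cooperative games. arXiv:2507.11883, 2025.

[2] Y. Ge, Y. Zhang, D. Zhao, Z. G. Tang, H. Fu and P. Lu. Incentives for early arrival in cooperative games. *AAMAS*, 2024.

[3] H. Aziz, Y. Guo and Z. Sun. Participation incentives in online cooperative games. arXiv:2502.19791, 2025.

[4] M. Flammini, G. Monaco, L. Moscardelli, M. Shalom and S. Zaks. On the online coalition structure generation problem. *Journal of Artificial Intelligence Research* 72, 2021.

[5] M. Bullinger and R. Romen. Online coalition formation under random arrival or coalition dissolution. arXiv:2306.16965, 2023.

[6] F. Bloch. Sequential formation of coalitions in games with externalities and fixed payoff division. *Games and Economic Behavior* 14, 1996.

[7] J. Heitzig. Does the grand coalition form? Persistence, arrival, and the role of the sharing rule in a dynamic process of nested binding agreements. arXiv:2608.17766, 2026.

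[8] R. Paes Leme, V. Syrgkanis and É. Tardos. The curse of simultaneity. *ITCS*, 2012.

[9] J. de Jong and M. Uetz. The quality of equilibria for set packing games. arXiv:1709.10289, 2017.

[10] J. Farrell and S. Scotchmer. Partnerships. *Quarterly Journal of Economics* 103, 1988.

[11] S. Banerjee, H. Konishi and T. Sönmez. Core in a simple coalition formation game. *Social Choice and Welfare* 18, 2001.

[12] S. C.-K. Chau, K. Elbassioni and Y. Zhou. Approximately socially-optimal decentralized coalition formation. arXiv:2009.08632, 2020.

[13] M. M. Halldórsson, J. Kratochvíl and J. A. Telle. Independent sets with domination constraints. *Discrete Applied Mathematics* 99, 2000.
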